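\documentclass[11pt,leqno]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A short proof of a dimension-free comparison estimate\\ for suprema of canonical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give an elementary proof of Sharma's estimate comparing the expected supremum of a canonical process over a finite set with its Gaussian counterpart, for independent bounded coordinates whose first three moments are those of a standard Gaussian. A fourth-power penalty inside the log-partition function allows the coordinates to be replaced one at a time with no error term. The proof uses neither interpolation nor Stein's method, and never differentiates the log-partition function. It gives an explicit constant and also covers sub-exponential coordinates with the same three moments.
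\end{abstract}

\section{Introduction}

A common way to estimate the expected supremum of a random process is to show that it is close to that of a Gaussian process, for which a complete theory is available \cite{Tal21}. Comparisons of this kind yield, for example, the universality of the ground state energy in the Sherrington--Kirkpatrick model \cite{Tal02}, \cite{CH06}. This note concerns canonical processes. For a finite nonempty set $T\subset\mathbb R^n$ and a random vector $\xi$ with independent coordinates, put
\[
c_\xi(T):=\E\sup_{t\in T}\langle \xi,t\rangle,\qquad R_p=R_p(T):=\sup_{t\in T}\|t\|_p .
\]
We write $g(T)$ for $c_\xi(T)$ when $\xi$ is a standard Gaussian vector $G=(g_1,\dots,g_n)$, and $r(T)$ when the $\xi_i$ are symmetric signs. The letter $C$ denotes a universal constant.

Talagrand \cite{Tal02} showed that
\begin{equation}\label{eq:tal}
|r(T)-g(T)|\le C\sqrt{R_2R_\infty}\,(\log|T|)^{3/4}.
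\end{equation}
Sharma \cite[Theorem 3.9]{Sha23} obtained the following estimate, which allows other distributions and involves the smaller radius $R_4\le\sqrt{R_2R_\infty}$.

\begin{theorem}[Sharma]\label{thm:sharma}
Let $T\subset\mathbb R^n$ be finite and nonempty. Suppose that $\xi_1,\dots,\xi_n$ are independent, with $\E\xi_i=\E\xi_i^3=0$, $\E\xi_i^2=1$ and $|\xi_i|\le M$ a.s. Then
\[
|c_\xi(T)-g(T)|\le C\max\bigl\{MR_4(\log|T|)^{3/4},\ MR_\infty\log|T|\bigr\}.
\]
\end{theorem}

\noindent The proof in \cite{Sha23} smooths the supremum into a log-partition function and applies Stein's method through the Ornstein--Uhlenbeck semigroup. It relies on a bound for the fourth derivatives of the log-partition function, and on a stability estimate for Gibbs' measures under a change of one coordinate; both are traced there to \cite{Tal02}. The closest alternative we know is the randomized Lindeberg method of Deng and Zhang \cite{DZ17}; see also Koike \cite[Section 4]{Koi19}. It gives related bounds by averaging over all orders of replacement, and it also needs derivative and stability estimates.

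Our contributions are the following.
\begin{itemize}
\item We prove Theorem \ref{thm:sharma}, with $C=16$, from one inequality for a single coordinate (Lemma \ref{lem:swap}). That inequality follows from Jensen's inequality and elementary bounds for $e^v$ and $\log(1+w)$.
\item The argument needs only an exponential moment in place of boundedness (Theorem \ref{thm:main}).
\item As a complement, we note that for bounded coordinates the term $MR_\infty\log|T|$ can be deleted (Corollary \ref{cor:R4}).
\end{itemize}

\noindent We use Lindeberg's replacement scheme \cite{Lin22}, which Chatterjee \cite{Cha05} applied to log-partition functions, and add two steps. First, when the $k$th coordinate is replaced, the exponent attached to each $t\in T$ is lowered by a multiple of $t_k^4$. This pays for the replacement, and the total charge to $t$ is a multiple of $\|t\|_4^4$. Second, we center $t_k$ under the Gibbs' measure, after which the logarithm needs to be expanded only to first order.

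These devices have relatives elsewhere. Induction over coordinates with an arbitrary offset is the usual way to prove contraction inequalities; see, e.g., \cite{Mau16}. Subtracting a compensator in an exponent is familiar from exponential supermartingales. He and Cheng \cite{HC26} recently absorbed a Taylor error by a correction of fixed sign, in their case an implicit entropy term along an interpolation, in the central limit theorem for rectangles. We have not found Lemma \ref{lem:swap} in the literature.

Section \ref{sec:background} lists the elementary facts that we use. Section \ref{sec:main} contains the whole proof. Section \ref{sec:discussion} compares it with the earlier arguments and examines the $R_\infty$ term.

\section{Background material}\label{sec:background}

\subsection{Smooth approximation and Gibbs' measures}

A sum of $|T|$ positive terms lies between its largest term and $|T|$ times that term. Hence every $h:T\to\mathbb R$ satisfies
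\begin{equation}\label{eq:soft}
\max_{t\in T}h_t\le\log\sum_{t\in T}e^{h_t}\le\max_{t\in T}h_t+\log|T|.
\end{equation}
The Gibbs' measure of $h$ is the probability measure $\mu$ on $T$ with $\mu(\{t\})$ proportional to $e^{h_t}$. We write $\E_\mu$ for the average over $t\in T$ with these weights, and reserve $\E$ for the expectation over the random coordinates.

\subsection{Scalar inequalities}

For $v\in\mathbb R$, the Lagrange form of the remainder gives
\begin{equation}\label{eq:exp}
0\le e^v-1-v\le\frac{v^2}{2}e^{|v|},\qquad
0\le e^v-1-v-\frac{v^2}{2}-\frac{v^3}{6}\le\frac{v^4}{24}e^{|v|}.
\end{equation}
We also use $\log z\le z-1$ for $z>0$, $\log(1+w)\ge w-w^2/2$ for $w\ge0$, and $e^{-y}\le1-y/2$ for $0\le y\le1$.

\section{Main Results}\label{sec:main}

\begin{lemma}[Replacing one coordinate]\label{lem:swap}
Let $X,Y$ be real random variables with
\[
\E X=\E Y=0,\quad \E X^2=\E Y^2,\quad \E X^3=\E Y^3,\quad \E e^{8|X|}\le4,\quad \E e^{8|Y|}\le4 .
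\]
Then, for every finite nonempty set $T$ and all $h:T\to\mathbb R$ and $a:T\to[-1,1]$,
\[
\E\log\sum_{t\in T}e^{h_t+a_tX-a_t^4}\le\E\log\sum_{t\in T}e^{h_t+a_tY}.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the Gibbs' measure of $h$, and let $b:=a-\E_\mu a$. Then $\E_\mu b=0$ and $|b|\le2$. Also $\E_\mu b^4\le16\,\E_\mu a^4$, by the triangle inequality in $L^4(\mu)$. Since $X$ and $Y$ are centered, the claim is equivalent to
\[
\E\log\E_\mu e^{bX-a^4}\le\E\log\E_\mu e^{bY}.
\]
On the left, the inequalities $\log z\le z-1$, $e^{-a^4}\le1-a^4/2$ and $\E e^{bX}\ge1$ give
\begin{equation}\label{eq:upper}
\E\log\E_\mu e^{bX-a^4}\le\E_\mu\E e^{bX}-1-\tfrac12\E_\mu a^4 .
\end{equation}
On the right, $\E_\mu b=0$ implies $\E_\mu e^{bY}=1+W$, where $W:=\E_\mu[e^{bY}-1-bY]\ge0$. Using $\log(1+W)\ge W-W^2/2$ and then Jensen's inequality for $W^2$, we get
\begin{equation}\label{eq:lower}
\E\log\E_\mu e^{bY}\ge\E_\mu\E e^{bY}-1-\tfrac12\E_\mu\E\bigl[(e^{bY}-1-bY)^2\bigr].
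\end{equation}
Now fix a point of $T$, so that $b$ is a number in $[-2,2]$. By \eqref{eq:exp} and the equality of the first three moments,
\begin{equation}\label{eq:moments}
\E e^{bX}-\E e^{bY}+\tfrac12\E\bigl[(e^{bY}-1-bY)^2\bigr]
\le\frac{b^4}{24}\E\bigl[X^4e^{2|X|}\bigr]+\frac{b^4}{8}\E\bigl[Y^4e^{4|Y|}\bigr]\le\frac{b^4}{72}.
\end{equation}
The last step holds because $|x|\le e^{|x|-1}$, so that both expectations are at most $4e^{-4}<1/12$. Subtracting \eqref{eq:lower} from \eqref{eq:upper} and applying \eqref{eq:moments}, we conclude that
\[
\E\log\E_\mu e^{bX-a^4}-\E\log\E_\mu e^{bY}\le\tfrac1{72}\E_\mu b^4-\tfrac12\E_\mu a^4\le0. \qedhere
\]
\end{proof}

\noindent The comparison estimate follows by applying the lemma $n$ times.

\begin{theorem}\label{thm:main}
Let $T\subset\mathbb R^n$ be finite and nonempty, and let $M\ge1$. Suppose that $\xi_1,\dots,\xi_n$ are independent, with $\E\xi_i=\E\xi_i^3=0$, $\E\xi_i^2=1$ and $\E e^{|\xi_i|/M}\le4$. Then
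\[
|c_\xi(T)-g(T)|\le16\max\bigl\{MR_4(\log|T|)^{3/4},\ MR_\infty\log|T|\bigr\}.
\]
\end{theorem}

\noindent This contains Theorem \ref{thm:sharma}: if $|\xi_i|\le M$ a.s., then $M^2\ge\E\xi_i^2=1$ and $\E e^{|\xi_i|/M}\le e<4$.

\begin{proof}
Both sides vanish if $|T|=1$, so assume $|T|\ge2$ and set
\[
\beta:=\min\Bigl\{\frac1{R_\infty},\ \frac{(\log|T|)^{1/4}}{R_4}\Bigr\}.
\]
Take $G$ independent of $\xi$, and let $X,Y$ be the vectors $\xi/(8M)$ and $G/(8M)$, in either order. Since $\E e^{|g_i|/M}\le\E e^{g_i}+\E e^{-g_i}=2\sqrt e<4$, each pair $X_i,Y_i$ satisfies the hypotheses of Lemma \ref{lem:swap}. For $0\le k\le n$ define
\[
S_k:=\E\log\sum_{t\in T}\exp\Bigl(\sum_{i\le k}\bigl(\beta t_iX_i-\beta^4t_i^4\bigr)+\sum_{i>k}\beta t_iY_i\Bigr).
\]
For $k\ge1$, condition on $(X_i,Y_i)_{i\ne k}$ and apply Lemma \ref{lem:swap}, with $a_t=\beta t_k\in[-1,1]$ and with $h_t$ the sum of the terms of index $i\ne k$ in the exponent. This gives $S_k\le S_{k-1}$. Therefore, by \eqref{eq:soft},
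\[
\beta\,c_X(T)-\beta^4R_4^4\le S_n\le S_0\le\beta\,c_Y(T)+\log|T|.
\]
As $\beta^4R_4^4\le\log|T|$, we obtain
\[
c_X(T)-c_Y(T)\le\frac{2\log|T|}{\beta}=2\max\bigl\{R_4(\log|T|)^{3/4},\ R_\infty\log|T|\bigr\}.
\]
Multiplying by $8M$ and using both orders of $X,Y$ proves the theorem.
\end{proof}

\section{Discussions and further remarks}\label{sec:discussion}

\subsection{Discussion: comparison with the earlier proofs}

Without the penalty, the $k$th replacement has an error bounded by a multiple of $\beta^4\,\E\,\E_{\mu_k}t_k^4$, where the Gibbs' measure $\mu_k$ depends on $k$. Bounding these errors separately leads to $\sum_k\max_{t\in T}t_k^4$, the quantity in \cite[Corollary 3.5]{Sha23}. It can be $n$ times larger than $R_4^4=\max_{t\in T}\sum_kt_k^4$. The difficulty in Theorem \ref{thm:sharma} is to keep the sum inside the maximum.

The earlier arguments do this by expressing all $n$ errors through a common Gibbs' measure. That requires a path from $\xi$ to $G$ which treats all coordinates alike, supplied by the semigroup in \cite{Sha23} and by a random permutation in \cite{DZ17}, \cite{Koi19}. It also requires a stability estimate, to pass from the measures in the Taylor remainders to the common one.

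In Section \ref{sec:main} the sum $\sum_kt_k^4$ is formed in the exponent, separately for each $t$, so no two Gibbs' measures are ever compared. This removes the semigroup and the solution of Stein's equation \cite[Section 2.2]{Sha23}, the integral formula for the generator \cite[Lemma 3.1]{Sha23}, and the stability estimate \cite[Lemma 3.6]{Sha23}. Centering removes the derivative bounds \cite[Lemma 2.2]{Sha23}: it makes $W$ of second order in $b$, so that replacing $\log(1+W)$ by $W$ costs only a fourth-order term. Of the lemmas in \cite{Sha23}, only \eqref{eq:soft} remains.

\subsection{Further remarks}

\subsubsection{Removing the $R_\infty$ term for bounded coordinates}

The standard splitting of a vector into its small and large coordinates improves Theorem \ref{thm:sharma} as follows. In particular, it gives \eqref{eq:tal} for every finite nonempty $T$.

\begin{corollary}\label{cor:R4}
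Under the hypotheses of Theorem \ref{thm:sharma},
\[
|c_\xi(T)-g(T)|\le19\,MR_4(\log|T|)^{3/4}.
\]
\end{corollary}

\begin{proof}
We may assume $u:=\log|T|>0$. Put $\delta:=R_4u^{-1/4}$. Let $t'$ be obtained from $t$ by setting to zero the coordinates with $|t_i|>\delta$, and let $T':=\{t':t\in T\}$. Then $|T'|\le|T|$, $R_4(T')\le R_4$ and $R_\infty(T')\le\delta$, so Theorem \ref{thm:main} gives
\[
|c_\xi(T')-g(T')|\le16\,MR_4u^{3/4}.
\]
The discarded part satisfies $\|t-t'\|_2^2\le R_4^4/\delta^2=R_4^2u^{1/2}$. Let $Z$ be $\xi$ or $G$. Then $\E e^{sZ_i}\le e^{M^2s^2/2}$ for all real $s$; for centered variables in $[-M,M]$ this is Hoeffding's lemma \cite{Hoe63}, and for $G$ it holds because $M\ge1$. By \eqref{eq:soft} and Jensen's inequality, for either choice of sign,
\[
\E\max_{t\in T}\langle\pm Z,t-t'\rangle\le\inf_{\lambda>0}\Bigl(\frac u\lambda+\frac\lambda2M^2R_4^2u^{1/2}\Bigr)=\sqrt2\,MR_4u^{3/4}.
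\]
Hence $|c_Z(T)-c_Z(T')|\le\sqrt2\,MR_4u^{3/4}$. The result follows from $16+2\sqrt2<19$.
\end{proof}

\subsubsection{Examples}

For $T=\{-1,1\}^n$ we have $r(T)-g(T)=(1-\sqrt{2/\pi})\,n$ and $R_4(\log|T|)^{3/4}=(\log2)^{3/4}n$. So for symmetric signs on the discrete cube, Corollary \ref{cor:R4} is sharp up to the constant.

Under the weaker hypothesis of Theorem \ref{thm:main}, the $R_\infty$ term cannot be deleted, as the example in \cite[Remark 4.2]{Sha23} shows. Let $T$ be the standard basis of $\mathbb R^n$, so that $R_4=R_\infty=1$, and let the $\xi_i$ be independent Laplace variables of variance one. Then $\E e^{|\xi_i|}=2+\sqrt2<4$, so $M=1$ is admissible. As $n\to\infty$, $c_\xi(T)$ is of order $\log n$, while $g(T)\le\sqrt{2\log n}$.

\end{document}
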